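# A Short Proof of the Common Step Size Theorem for Contraction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The framework of He and Xu for monotone variational inequalities supplies two search directions. Their main theorem states that, under the conditions of the framework, projected steps along all convex combinations of these directions satisfy the same contraction estimate. We prove this theorem by evaluating a single quadratic function, nonnegative on the feasible set, at a solution. The proof needs no descent lemma, no separate treatment of the two directions and no completion of squares. Its only tool is the variational inequality of the projection.

**Key words:** *variational inequality, contraction method, projection, step size, affine penalty*

**Mathematics Subject Classification:** *90C25, 90C30*

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset\Re^n$ and a continuous monotone mapping $F:\Re^n\to\Re^n$, consider the problem

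$$\mathrm{VI}(\Omega,F)\qquad u^*\in\Omega,\qquad (v-u^*)^TF(u^*)\ge 0,\quad\forall\, v\in\Omega. \tag{1.1}$$

We suppose that its solution set $\Omega^*$ is not empty. A contraction method first computes a test vector $\tilde u$ from the current point $u$, and then uses it to move closer to every solution. Early methods of this kind can be found in [6, 11].

He and Xu [10] described such methods by means of two directions $d_1,d_2$ and a scalar $\varphi$. Their main result [10, Theorem 4.1] concerns a projected step of size $\alpha\ge0$ against any convex combination of $d_1$ and $d_2$. Under the conditions of their framework, the decrease of the squared distance to a solution is at least $2\alpha\varphi-\alpha^2\|d_1\|^2$. The norm of $d_2$, which need not be small near a solution, does not appear, so one step size serves all the combinations. Later work compared the two directions [9], placed them in wider frameworks [7, 8], established convergence rates [2], and replaced the second projection by a projection on a half-space [5].

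For $d_1$ alone the estimate has an immediate classical proof: discard the projection and expand a square. For the other directions, the proofs known to us carry the new iterate through a sequence of cross-term estimates and remove it at the end by completing a square. The aim of this note is to show that the immediate proof works for every combination. The reason is that moving from $d_1$ toward $d_2$ only adds, to the objective of the projection, an affine penalty which is nonnegative on $\Omega$.

Sections 2 and 3 recall the projection inequality and the framework. Section 4 contains the new proof and deduces convergence of the discrete methods. Section 5 records the consequence for global trajectories of the continuous models. Section 6 compares the proof with earlier ones, and Section 7 concludes. All norms are Euclidean.

## 2 Some Preliminaries

We write $P_\Omega(y)$ for the point of $\Omega$ nearest to $y$. The following fact is standard.

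**Lemma 2.1.** *If $w=P_\Omega(y)$, then*

$$(w-y)^T(v-w)\ge0,\qquad\forall\, v\in\Omega. \tag{2.1}$$

*Proof.* On $[0,1]$ the function $s\mapsto\frac12\|w+s(v-w)-y\|^2$ is smallest at $s=0$. Its derivative there is the left side of (2.1). □

For the convergence statements we also use the residual $e(u)=u-P_\Omega[u-F(u)]$. It is continuous because $P_\Omega$ is nonexpansive, and by (2.1) each of its zeros belongs to $\Omega^*$.

## 3 The Framework of He and Xu

The definitions in this section are those of [10, Section 3]. The positive constants $c_0,K,\tau$ do not depend on $u$.

**Definition 3.1.** A rule $u\mapsto\tilde u\in\Omega$ produces *test vectors* if $\tilde u=u$ exactly when $u\in\Omega^*$, and

$$\|u-\tilde u\|\ge c_0\min\{\|e(u)\|,\|e(\tilde u)\|\}. \tag{3.1}$$

**The framework.** A point $u\in\Omega$ and its test vector $\tilde u$ are accompanied by $d_1,d_2\in\Re^n$ and $\varphi\in\Re$, all depending on $(u,\tilde u)$, such that

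$$\tilde u=P_\Omega[\tilde u-(d_2-d_1)], \tag{3.2a}$$

$$\|d_1\|\le K\|u-\tilde u\|, \tag{3.2b}$$

$$(u-\tilde u)^Td_1+(\tilde u-u^*)^Td_2\ge\varphi,\qquad\forall\,u^*\in\Omega^*, \tag{3.2c}$$

$$\varphi\ge\tau\|u-\tilde u\|^2,\qquad\text{and}\qquad\varphi=0\Leftrightarrow u=\tilde u. \tag{3.2d}$$

## 4 The Main Theorem and the Discrete Methods

For $t\in[0,1]$ and $\alpha\ge0$, put

$$d=(1-t)d_1+td_2,\qquad u(\alpha)=P_\Omega[u-\alpha d],\qquad q(\alpha)=2\alpha\varphi-\alpha^2\|d_1\|^2. \tag{4.1}$$

**Theorem 4.1** (He and Xu [10]). *Assume* (3.2a) *and* (3.2c). *For all $t\in[0,1]$, $\alpha\ge0$ and $u^*\in\Omega^*$,*

$$\|u-u^*\|^2-\|u(\alpha)-u^*\|^2\ge q(\alpha). \tag{4.2}$$

*Proof.* Let $\ell(v)=(v-\tilde u)^T(d_2-d_1)$. Condition (3.2a), through (2.1), and condition (3.2c) say respectively that

$$\ell\ge0\ \text{ on }\Omega,\qquad\qquad (u-u^*)^Td_1-\ell(u^*)\ge\varphi. \tag{4.3}$$

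Hence the quadratic

$$h(v)=\|v-u+\alpha d_1\|^2+2\alpha t\,\ell(v)$$

is nonnegative on $\Omega$. Its gradient is $2(v-u+\alpha d)$, so at $w=u(\alpha)$ inequality (2.1) gives $\nabla h(w)^T(u^*-w)\ge0$. The first two terms of the expansion $h(u^*)=h(w)+\nabla h(w)^T(u^*-w)+\|u^*-w\|^2$ are therefore nonnegative, and

$$\begin{aligned}\|w-u^*\|^2\le h(u^*)&=\|u-u^*\|^2-2\alpha\big[(u-u^*)^Td_1-t\,\ell(u^*)\big]+\alpha^2\|d_1\|^2\\ &\le\|u-u^*\|^2-q(\alpha),\end{aligned}$$

by (4.3) and $t\le1$. □

**Remark 4.2.** The proof discards the nonnegative quantities $h(w)$ and $2\alpha(1-t)\ell(u^*)$. Keeping them gives

$$\|u-u^*\|^2-\|w-u^*\|^2\ge q(\alpha)+\|u-w-\alpha d_1\|^2+2\alpha\big[t\,\ell(w)+(1-t)\ell(u^*)\big]. \tag{4.4}$$

Thus the additional square in [10, (4.11) and (4.15)] is obtained as well. The proof does not use $u\in\Omega$. It is also unchanged if $w$ is the projection of $u-\alpha d$ on any closed convex set that contains $u^*$ and on which $\ell\ge0$.

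Convergence now follows by the usual Fejér argument, which we include for completeness.

**Corollary 4.3.** *Assume* (3.1) *and* (3.2) *on $\Omega$, and fix $u^0\in\Omega$ and $\gamma\in(0,2)$. While $u=u^k$ is not a solution, choose any $t\in[0,1]$ and set*

$$u^{k+1}=u(\gamma\alpha^*),\qquad\alpha^*=\varphi/\|d_1\|^2.$$

*Then the method either stops at a point of $\Omega^*$ or converges to one.*

*Proof.* If $u\notin\Omega^*$, then (4.3) and (3.2d) give $(u-u^*)^Td_1\ge\varphi>0$. So $d_1\neq0$ and the step is well defined. Since $q(\gamma\alpha^*)=\gamma(2-\gamma)\varphi^2/\|d_1\|^2$, Theorem 4.1, (3.2b) and (3.2d) yield

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)\frac{\tau^2}{K^2}\|u^k-\tilde u^k\|^2,\qquad\forall\,u^*\in\Omega^*. \tag{4.5}$$

An infinite sequence of iterates is therefore bounded, with $u^k-\tilde u^k\to0$. Along a subsequence, $u^k$ and $\tilde u^k$ have a common limit $\bar u$. By (3.1) and continuity, $e(\bar u)=0$, so $\bar u\in\Omega^*$. By (4.5) the distance $\|u^k-\bar u\|$ is nonincreasing, and hence it tends to zero. □

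## 5 The Continuous Models

With $s$ denoting time, the two motion equations of [10, Section 5] are

$$\frac{\mathrm du}{\mathrm ds}=-d_1\qquad\text{and}\qquad\frac{\mathrm du}{\mathrm ds}=u(\alpha)-u, \tag{5.1}$$

where $\alpha\in(0,2\tau/K^2)$ is fixed. We do not study the existence of trajectories.

**Corollary 5.1.** *Suppose that a differentiable trajectory solves one of the equations* (5.1) *for all $s\ge0$, and that* (3.1) *and* (3.2) *hold at each of its points, including any outside $\Omega$. Then it converges to a point of $\Omega^*$.*

*Proof.* Let $u^*\in\Omega^*$. For the first equation, (4.3) bounds the derivative of $\|u-u^*\|^2$ above by $-2\varphi$. For the second, this derivative is

$$\|u(\alpha)-u^*\|^2-\|u-u^*\|^2-\|u(\alpha)-u\|^2\le-q(\alpha).$$

In both cases it is at most $-\sigma\|u-\tilde u\|^2$, with $\sigma=2\tau$ or $\sigma=\alpha(2\tau-\alpha K^2)$ respectively. So the distance to every solution is nonincreasing, and $u-\tilde u\to0$ along some sequence of times tending to infinity. As in Corollary 4.3, a cluster point along this sequence lies in $\Omega^*$ and is the limit of the whole trajectory. □

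## 6 Relations to Some Existing Proofs

### 6.1 The Original Proof

The argument of [10] begins with a descent lemma for $d_1$ (Lemma 3.2 there). The proof of the theorem, displays (4.6)–(4.15) there, then has three stages.

1. The left side of (4.2) is bounded below by $\|u-w\|^2+2\alpha(w-u^*)^Td$.
2. This expression is split into a part for $d_1$ and a part for $d_2$. Two different arguments bound the cross terms $(w-u^*)^Td_i$ below by $\varphi+(w-u)^Td_1$.
3. A square is completed in each part to remove $w$.

The two parts can be merged, but the three stages remain. In Section 4 the point $w$ is removed at the outset by the inequality $\|w-u^*\|^2\le h(u^*)$, and what is left is to evaluate $h(u^*)$. The nonnegative terms discarded in the two proofs are ultimately the same. Here they are read off from the definition of $h$, whereas in [10] they have to be produced by rearrangement.

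The function $h$ also explains the statement. The direction $d_2$ enters $h$ only linearly, so no term $\|d_2\|^2$ can arise. The bound $t\ge0$ makes the penalty nonnegative, and the bound $t\le1$ lets (3.2c) cover its value at $u^*$.

### 6.2 The Proofs for a Single Direction

When $t=0$, the inequality $\|w-u^*\|^2\le h(u^*)$ is nonexpansiveness of the projection, and our proof reduces to the classical computation for $d_1$; compare [6, 11].

When $t=1$, the shortest earlier proof known to us is of the kind given by Dong, Jiang and Gibali [5, Lemma 3.3], whose estimate parallels one in [2]. It concerns the particular choice, with $\beta>0$,

$$\tilde u=P_\Omega[u-\beta F(u)],\qquad d_1=u-\tilde u-\beta\big(F(u)-F(\tilde u)\big),\qquad d_2=\beta F(\tilde u),\qquad\varphi=(u-\tilde u)^Td_1,$$

and it follows the three stages above for this one direction. Here (3.2a) is the definition of $\tilde u$, and (3.2c) follows from monotonicity and (1.1). The set $\{v\mid\ell(v)\ge0\}$ is the half-space of the subgradient extragradient method of Censor, Gibali and Reich [3], on which the method of [5] projects. Remark 4.2, with $t=1$ and $\alpha=\gamma\alpha^*$, therefore contains the estimate of [5, Lemma 3.3] in $\Re^n$.

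### 6.3 Sources of the Ingredients

The inequality $h(v)\ge h(w)+\|v-w\|^2$ at a constrained minimizer $w$ is the familiar three-point property of proximal steps; see, for example, Chen and Teboulle [4]. The half-space defined by $\ell$ appears in [3], as just noted, and normal vectors of $\Omega$ are added to extragradient directions in [1]. What the present note contributes is the choice of $h$, that is, the reading of the combined step as a $d_1$-step with a nonnegative penalty. We do not know of an earlier proof of the theorem along these lines.

## 7 Conclusion

Under (3.2a), every corrector (4.1) minimizes over $\Omega$ the squared distance to $u-\alpha d_1$ plus a nonnegative affine penalty. Condition (3.2c) bounds the value of this objective at a solution. These two observations prove the theorem of He and Xu for all $t\in[0,1]$ and $\alpha\ge0$ at once.
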